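# Nearest Neighbor Distributions and Packings of Unequal Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant in deterministic bounds for the moments of nearest neighbor distances. Such bounds come from packings of balls with different radii, which the sphere packing theorems do not cover. We prove that in dimensions 3, 8 and 24, balls of nearly equal radii cannot be packed more densely than equal balls. This extends the theorems of Hales, of Viazovska, and of Cohn, Kumar, Miller, Radchenko and Viazovska, with no loss in the constant. In these dimensions we obtain the exact constant for evenly spaced inputs and, for negative moments of large order, for arbitrary inputs. In every dimension we determine the constant up to an explicit factor and apply the result to the bias of the Delta test.

## 1 Introduction

The bias of a nearest neighbor estimator is controlled by moments of the distances $d_{i,k}$ from each input to its $k$-th nearest neighbor. For $M$ points in a ball of radius $D$ in $\mathbb R^n$, Liitiäinen, Corona and Lendasse [17] proved that

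$$\frac1M\sum_{i=1}^M d_{i,1}^\alpha\le 4^\alpha D^\alpha M^{-\alpha/n},\qquad 0\le\alpha\le n. \tag{1}$$

They left tighter bounds for further work; see also [18]. Their argument is that the balls of radius $d_{i,1}/2$ around the points are disjoint and so have density at most one. One would like to replace one by the sphere packing density $\Delta_n$, which is known for $n=3$ [10, 12], $n=8$ [21] and $n=24$ [6]. The obstacle is that the radii differ. For radii in $[1,q]$, these theorems give only $q^n\Delta_n$.

In this paper, we remove the factor $q^n$ when $q$ is close to one. The planar analogue is classical [3]. To our knowledge, no such result was available in higher dimension. Numerical upper bounds for several radii are computed in [16], and numerical constructions suggest the result in $\mathbb R^3$ [14]. Stability for equal balls in dimensions 8 and 24 is treated in [4].

The balls of radius $d_{i,1}$ form a *Minkowski arrangement*: none contains the center of another in its interior. The densest planar arrangement was found by L. Fejes Tóth [9]; see also [15]. Negative moments are nearest neighbor Riesz energies, for which the existence of an asymptotic constant is proved in [13].

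Our admissible ratio $q$ comes from compactness and is not explicit. For positive moments of unrestricted inputs, we find the constant only up to a factor.

Section 2 contains the packing theorem. Section 3 derives the moment bounds, and Section 4 applies them to noise variance estimation.

## 2 Packings of unequal balls

We write $B(x,r)$ for an open ball, $\lambda$ for Lebesgue measure and $V_n=\lambda(B(0,1))$. Recall that $\Delta_3=\pi/\sqrt{18}$, $\Delta_8=\pi^4/384$ and $\Delta_{24}=\pi^{12}/12!$.

**Theorem 2.1.** *Let $n\in\{3,8,24\}$. There is $q_n>1$ such that every packing of $\mathbb R^n$ by balls with radii in $[1,q_n]$ has upper density at most $\Delta_n$. If such a packing is periodic and has density $\Delta_n$, all its radii are equal.*

By keeping the balls inside a large cube and repeating them, we reduce to nonempty periodic packings. Let $\Lambda$ be the face-centered cubic, $E_8$ or Leech lattice. We scale it to have minimal distance $d_0=2,\sqrt2,2$ and covolume $v_0=4\sqrt2,1,1$, respectively. Write the balls as $B(x_i,a_id_0/2)$ with $1\le a_i\le1+\epsilon\le 2$, and put

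$$a_{ij}=\frac{a_i+a_j}2,\qquad g_{ij}=\frac{\|x_i-x_j\|}{d_0}-a_{ij}\ge0\quad(i\ne j).$$

Thus $g_{ij}$ measures the gap between two balls. If $W$ is the volume of a period cell, we must show that

$$W-v_0\sum_i a_i^n\ge0 \tag{2}$$

for small $\epsilon$. Counts and outermost sums run over one period, and inner sums over the whole packing. The letters $c$ and $K$ denote positive constants that depend only on $n$ and may change between occurrences.

In both proofs, the left side of (2) gains linearly from gaps and defects and loses quadratically from differences of radii. We show that the radii are nearly superharmonic away from the defects. Summation by parts then bounds the loss by $K\epsilon$ times the gain. Related properties of the radii appear in [1] for circle packings and in [8] for ball packings. The division into good and bad points is standard in crystallization theory [20].

### 2.1 Dimensions 8 and 24

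In [21, 6], a radial Schwartz function $F$ is constructed with the following properties.

- $F(0)=\widehat F(0)=1$ and $\widehat F\ge0$. Both functions vanish on $\Lambda\setminus\{0\}$.
- For $\|x\|\ge d_0$ we have $F(x)\le0$, with equality only if $\|x\|^2$ is an even integer. The radial derivative at $d_0$ is nonzero.
- $\widehat F(\xi)$ is real analytic in $u=\|\xi\|^2>0$. For $u>4$ it equals $\sin^2(\pi u/2)L(u)$, where $L(u)=\int_0^\infty b(t)e^{-\pi ut}dt$ with $b\ge0$ and $b\not\equiv0$.

**Proposition 2.2.** *There is a real radial Schwartz function $h$ with $h*h=F$, $\int h=1$ and $\sum_{z\in\Lambda}h(y-z)=1$ for all $y$.*

*Proof.* The zeros of a nonnegative analytic function of one variable have even order. Hence $\widehat F$ has a real square root that is analytic in $u>0$. We choose its sign so that it is positive, and hence smooth, near $\xi=0$. For $u>4$ it equals $\pm\sin(\pi u/2)\sqrt{L(u)}$ with a fixed sign.

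The ratio $|L^{(m)}(u)|/L(u)$ is the $m$-th moment of $\pi t$ under the probability density proportional to $b(t)e^{-\pi ut}$. It is therefore nonincreasing in $u$. It follows that every derivative of $\sqrt L$ is $O(\sqrt L)$ on $[5,\infty)$. Moreover, $L$ is decreasing and agrees with $\widehat F$ at odd integers $u\ge5$, so it decays faster than any power.

The square root is thus a Schwartz function, and we take it as $\widehat h$. The last assertion follows from Poisson summation, since $\Lambda$ is self-dual. ∎

We give each ball its own dilate of $h$. Define

$$\Phi(y)=\sum_{\text{all }j}h\Big(\frac{y-x_j}{a_j}\Big),\qquad S=\int_{\text{period}}(\Phi-1)^2+\sum_i\sum_{j\ne i}\Big|F\Big(\frac{x_i-x_j}{a_{ij}}\Big)\Big|,$$

$$R=\sum_i\sum_{j\ne i}\frac{(a_i-a_j)^2}{\|x_i-x_j\|^{2n+2}}.$$

The next estimate is a form of the Cohn–Elkies argument [5] for several radii, in the spirit of [16].

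**Proposition 2.3.** $W-\sum_i a_i^n\ge S-KR$.

*Proof.* Let $H_{a,b}=h(\cdot/a)*h(\cdot/b)$, so that $H_{a,a}(x)=a^nF(x/a)$. Expanding the square and unfolding the integrals gives

$$W-\sum_i a_i^n=\int_{\text{period}}(\Phi-1)^2-\sum_i\sum_{j\ne i}H_{a_i,a_j}(x_i-x_j). \tag{3}$$

The function $\eta\mapsto H_{a+\eta,a-\eta}(x)$ is even. Its second derivative decays faster than any power of $\|x\|$, uniformly for $a\pm\eta\in[1,2]$. By Taylor's formula,

$$|H_{a_i,a_j}(x)-a_{ij}^nF(x/a_{ij})|\le K(a_i-a_j)^2\|x\|^{-2n-2}.$$

For $x=x_i-x_j$ we have $\|x\|/a_{ij}\ge d_0$, and hence $F(x/a_{ij})\le0$. Substitute in (3) and use $a_{ij}\ge1$. ∎

Call distinct $i,j$ *neighbors*, written $i\sim j$, if $\|x_i-x_j\|\le1.1d_0$. Fix a small $\delta\le0.01$, depending only on $n$. Call $i$ *good* if the vectors $x_j-x_i$, $j\sim i$, can be matched bijectively with the minimal vectors of an orthogonal image of $\Lambda$, with errors at most $\delta d_0$. Otherwise call $i$ *bad*. Let $N_{\rm bad}$ count the bad indices, and let $G=\sum_i\sum_{j\sim i}g_{ij}$.

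**Proposition 2.4.** *For small $\epsilon$, we have $G+N_{\rm bad}\le KS$.*

*Proof.* The only radial zero of $F$ in $[d_0,1.1d_0]$ is the simple zero at $d_0$. This gives $G\le KS$.

Let $S_i(T)$ be defined like $S$, but with the integral taken over $B(x_i,T)$ and the sum over pairs of centers in that ball. The centers are $d_0$-separated, so $\sum_iS_i(T)\le KT^nS$ for $T\ge1$. It suffices to find $T$ such that $S_i(T)\ge1/T$ for every bad $i$ whenever $\epsilon\le1/T$.

Suppose there is no such $T$. Take counterexamples with $T\to\infty$ and translate the bad center to the origin. Along a subsequence, the centers converge locally to a $d_0$-separated set $Z\ni0$. Separation and the decay of $h$ make $\Phi$ converge locally uniformly. Therefore

$$\sum_{z\in Z}h(y-z)=1\ \text{ for all }y,\qquad F(z-z')=0\ \text{ for distinct }z,z'\in Z. \tag{4}$$

We identify $Z$ by adapting the uniqueness argument of [5]. Averaging the first identity over large balls shows that $Z$ has one point per unit volume. By the second, squared distances in $Z$ are even integers, so inner products are integers. Thus $Z$ generates an even lattice $\Lambda'$ of full rank.

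The squared covolume of $\Lambda'$ is a positive integer, and the density of $Z$ forces it to be one. If $w\in\Lambda'$ had $0<\|w\|<d_0$, then $Z$ and $Z+w$ would be disjoint subsets of $\Lambda'$, each of density one. This is impossible. By the characterizations of $E_8$ and the Leech lattice among even unimodular lattices [7], $\Lambda'$ is isometric to $\Lambda$.

Proposition 2.2 and (4) now give $\sum_{z\in\Lambda'\setminus Z}h(y-z)=0$. Convolution with $h$ gives the same identity for $F$. At a point $y\in\Lambda'\setminus Z$ it would read $F(0)=0$. Hence $Z=\Lambda'$, and the origin is eventually good, a contradiction. ∎

**Proposition 2.5.** *For small $\epsilon$, we have $R\le K\epsilon(G+N_{\rm bad})$.*

*Proof.* We first show that every good $i$ satisfies

$$\sum_{j\sim i}(a_j-a_i)\le K\sum_{j\sim i}\big(g_{ij}+(a_j-a_i)^2\big). \tag{5}$$

Let $\tau=240$ or $196560$ be the number of minimal vectors of $\Lambda$. Levenshtein, and Odlyzko and Sloane, proved that $\tau$ is the kissing number by using the respective polynomials

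$$p(t)=(t+1)(t+\tfrac12)^2t^2(t-\tfrac12),\qquad p(t)=(t+1)(t+\tfrac12)^2(t+\tfrac14)^2t^2(t-\tfrac14)^2(t-\tfrac12).$$

Their Gegenbauer coefficients are nonnegative, and the constant coefficient is $p(1)/\tau$ [7, Chapter 13]. Consequently, any $\tau$ unit vectors $e_j$ satisfy

$$\sum_{j\ne l}p(e_j\cdot e_l)\ge0. \tag{6}$$

Take $e_j$ in the direction of $x_j-x_i$, for $j\sim i$. Call $j,l$ *adjacent* if the corresponding minimal vectors make an angle of $60^\circ$. This graph is regular, because the automorphisms of $\Lambda$ act transitively on its minimal vectors. If $\delta$ is small, nonadjacent pairs have $p(e_j\cdot e_l)\le0$, and adjacent pairs have $e_j\cdot e_l$ in an interval $[\frac12-c,\infty)$ on which $p$ increases.

Put $t_j=a_j/a_i-1$ and $\ell_j=1+t_j/2+g_{ij}/a_i$, so that $\|x_j-x_i\|=a_id_0\ell_j$. The balls $j$ and $l$ are disjoint, so the law of cosines gives

$$e_j\cdot e_l\le\frac{\ell_j^2+\ell_l^2-(1+\frac{t_j+t_l}2)^2}{2\ell_j\ell_l}=\frac12-\frac{t_j+t_l}4+O(t_j^2+t_l^2+g_{ij}+g_{il}).$$

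For adjacent pairs it follows that

$$p(e_j\cdot e_l)\le-\tfrac14p'(\tfrac12)(t_j+t_l)+K(t_j^2+t_l^2+g_{ij}+g_{il}).$$

Sum over these pairs. Regularity, (6) and $p'(\frac12)>0$ yield (5).

Next put $D=\sum_i\sum_{j\sim i}(a_i-a_j)^2$. Summation by parts gives

$$\tfrac12D=\sum_i(1+\epsilon-a_i)\sum_{j\sim i}(a_j-a_i)\le K\epsilon(G+D)+K\epsilon^2N_{\rm bad}.$$

Here we used $0\le1+\epsilon-a_i\le\epsilon$, together with (5) at good points and the bounded number of neighbors at bad points. For small $\epsilon$ we obtain

$$D\le K\epsilon(G+N_{\rm bad}). \tag{7}$$

It remains to pass to distant pairs. Every nonzero vector makes an angle of at most $60^\circ$ with some minimal vector, since otherwise the kissing number would exceed $\tau$. Also, $t-\sqrt{t^2-t+1}\ge1/22$ for $t\ge1.1$. So if $l$ is good and $\|x_l-x_j\|>1.1d_0$, some neighbor of $l$ is closer to $x_j$ by at least $d_0/30$.

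Starting at $x_i$, we therefore reach either $x_j$ or a bad center in at most $K\|x_i-x_j\|$ steps between neighbors, always approaching $x_j$. Put

$$w_l=\sum_{m\sim l}(a_l-a_m)^2+\epsilon^2\,\mathbf 1\{l\text{ is bad}\}.$$

By the Cauchy–Schwarz inequality in the first case, and by $|a_i-a_j|\le\epsilon$ in the second,

$$(a_i-a_j)^2\le K\|x_i-x_j\|\sum_{l:\ \|x_l-x_j\|\le\|x_i-x_j\|}w_l.$$

Insert this in $R$, with $j$ as the outer index, and sum over $i$ first. Separation and periodicity give

$$R\le K\sum_j\sum_l\frac{w_l}{(1+\|x_l-x_j\|)^{n+1}}\le K(D+\epsilon^2N_{\rm bad}).$$

Now apply (7). ∎

*Proof of Theorem 2.1 for $n=8,24$.* Propositions 2.4 and 2.5 give $R\le K\epsilon S$. By Proposition 2.3, the left side of (2) is at least $S/2$ for small $\epsilon$. Equality in (2) forces $S=0$, hence $R=0$, and all radii are equal. ∎

### 2.2 Dimension 3

For a convex polyhedron $P$ with solid angles $\omega(P,v)$ at its vertices, let

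$$\Gamma(P)=\frac13\sum_v\omega(P,v)-\delta_{\rm oct}\lambda(P).$$

The constant $\delta_{\rm oct}$ is chosen so that $\Gamma$ vanishes on the regular octahedron of edge 2. The value of $\Gamma$ on the regular tetrahedron of edge 2 is denoted $\mathrm{pt}$. One has $16\pi/3-8\,\mathrm{pt}=4\delta_{\rm oct}v_0$.

We use the following parts of the proof of the Kepler conjecture [10, 12]. They concern a packing of unit balls that is *saturated*, meaning that no ball can be added. The constructions commute with translations.

**(H1)** Bounded cells $VC(v)$, one for each center $v$, partition space up to a null set. For almost every $y\in VC(v)$, the segment $[v,y]$ does not cross the interior of any triangle of centers with sides at most $2.51$.

**(H2)** There is a family of tetrahedra with vertices at centers, called the $Q$-system. Each has five edges of length at most $2.51$ and a sixth of length at most $2\sqrt2$. Each member $Q$ carries correction terms $A(Q,v)$, whose sum over its four vertices is zero.

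**(H3)** Consider the other centers within distance $2.51$ of $v$, and join those at mutual distance at most $2.51$. The projected segments cut the unit sphere around $v$ into *standard regions*. Each member of the $Q$-system with vertex $v$ lies in the cone over one region. A region of area $\omega$ with cone $\mathcal C$ has score

$$\frac43\omega-4\delta_{\rm oct}\Big(\lambda(VC(v)\cap\mathcal C)+\sum_{Q\ni v,\ Q\subset\mathcal C}A(Q,v)\Big). \tag{8}$$

Triangular regions score at most $\mathrm{pt}$, and quadrilateral regions score at most zero.

**(H4)** The total score $\sigma(v)$ is at most $8\,\mathrm{pt}$. It is a continuous function on a compact space of local configurations, the decomposition stars. At a maximum, the centers within distance $2.51$ form the face-centered cubic or hexagonal-close kissing arrangement [10, Theorems 1.5–1.7].

We also use the fact that a packing in which every ball has one of these two arrangements is a close-packed stack of hexagonal layers [11, Section 1.3]. The centers of a stack are the vertices of a face-to-face tiling by regular tetrahedra and octahedra. Eight tetrahedra and six octahedra meet at each vertex. The only distances below 3 are the edges, of length 2, and the octahedral diagonals, of length $2\sqrt2$.

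Our centers $x_i$ are 2-separated. Add centers periodically until the unit balls around them form a saturated packing. Given $T\ge10$, call a center *defective* if it was added or has score at most $8\,\mathrm{pt}-1/T$. In this subsection, a center is *good* if no defective center lies within distance $T$, and *bad* otherwise.

Fix a small absolute constant $\delta$. We can choose $T$, independently of $\epsilon$, so that around every good center the packing agrees with a stack out to distance 10, up to displacements of size $\delta$. Otherwise, take counterexamples with $T\to\infty$ and pass to a local limit. By (H4), every ball in the limit has one of the two kissing arrangements. The limit is then a stack, a contradiction.

Each good center is therefore surrounded by eight nearly regular tetrahedra and six nearly regular octahedra. Call such a polyhedron $P$ *complete* if all its vertices are good. Let $P_0$ be its regular counterpart of edge 2, with solid angle $\omega_0$, and put

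$$E(P)=\frac{\Gamma(P_0)-\Gamma(P)}{\delta_{\rm oct}}=\lambda(P)-\lambda(P_0)-\frac1{3\delta_{\rm oct}}\sum_v\big(\omega(P,v)-\omega_0\big).$$

Sums over $P$ below run over complete polyhedra. Let $N$ count the original centers and $N_{\rm bad}$ the bad centers.

**Proposition 2.6.** $W-v_0N\ge cN_{\rm bad}+\sum_PE(P)$.

*Proof.* Sum (8) over all regions and centers. By (H1) and (H2),

$$W-v_0N=v_0N_{\rm added}+\sum_v\frac{8\,\mathrm{pt}-\sigma(v)}{4\delta_{\rm oct}}. \tag{9}$$

All terms are nonnegative. Each defective center contributes at least a fixed positive amount and makes at most $KT^3$ centers bad. Since $T$ is fixed, the defective centers contribute at least $cN_{\rm bad}$.

At a good center $v$, the standard regions are the vertex figures of the fourteen surrounding polyhedra. Write $\sigma(P,v)$ for their scores. Then $8\,\mathrm{pt}-\sigma(v)$ is the sum of the fourteen numbers $\Gamma(P_0)-\sigma(P,v)$. These are nonnegative by (H3), so we may discard those with $P$ incomplete. It remains to show that a complete $P$ satisfies

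$$\sum_{v\in P}\sigma(P,v)=4\Gamma(P). \tag{10}$$

The faces of $P$ are triangles with sides less than $2.51$. By (H1), almost every point of $P$ belongs to the cell of a vertex of $P$. For the same reason, the part of $VC(v)$ in the cone of $P$ at $v$ lies in $P$, up to a null set. The volume terms in (8) therefore add up to $\lambda(P)$.

By its edge lengths, a member of the $Q$-system at a good vertex is either one of the surrounding tetrahedra, or is spanned by a diagonal and an equatorial edge of one of the surrounding octahedra. Thus the members occurring in (10) are exactly those contained in $P$, and each occurs at all four of its vertices. Their corrections cancel by (H2). This proves (10). ∎

For a complete $P$, a bar denotes the average over its vertices. Put

$$D_P=\sum_{v\in P}(a_v-\bar a)^2,\qquad G_P=\sum_{\text{edges }vw}g_{vw}.$$

**Proposition 2.7.** *If $\delta$ and $\epsilon$ are small, every complete $P$ satisfies*

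$$E(P)\ge\lambda(P_0)\big(\overline{a^3}-1\big)+cG_P-KD_P, \tag{11}$$

$$\sum_{v\in P}(a_v-1)\big(\omega(P,v)-\omega_0\big)\le-cD_P+K\epsilon G_P. \tag{12}$$

*Proof.* Near the regular shape, the edge lengths are smooth coordinates for $P$ modulo rigid motions. For the octahedron, this follows from Dehn's infinitesimal rigidity of convex simplicial polyhedra and the inverse function theorem. We expand around the regular polyhedron of edge $2\bar a$.

The edge $vw$ has length $a_v+a_w+2g_{vw}$. If there are $m$ edges, their mean length is $2\bar a+2G_P/m$. The sum of their squared deviations from $2\bar a$ is $O(D_P+G_P^2)$.

The symmetries of $P_0$ act transitively on its edges. Hence the first variations of the volume and of the total solid angle depend only on the mean edge length, and can be read off from a dilation. This gives

$$\lambda(P)=\lambda(P_0)\Big(\bar a^3+\frac{3\bar a^2G_P}m\Big)+O(D_P+G_P^2),\qquad \sum_v\big(\omega(P,v)-\omega_0\big)=O(D_P+G_P^2). \tag{13}$$

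Since $\overline{a^3}-\bar a^3=O(D_P)$ and $G_P\le K\delta$, we obtain (11).

Let $J$ be the Jacobian of the solid angles with respect to the radii, at unit radii and zero gaps. By scale invariance and Taylor's formula,

$$\omega(P,v)-\omega_0=\bar a^{-1}\big(J(a-\bar a)\big)_v+O(G_P+D_P). \tag{14}$$

We claim that $J$ is negative definite on vectors of mean zero. It commutes with the symmetries of $P_0$. For the tetrahedron, the mean zero vectors form one absolutely irreducible representation. For the octahedron they form two, of dimensions three and two. By Schur's lemma, $J$ is scalar on each.

To find the signs, we test one variation in each representation. In every case the top vertex is the apex of a regular pyramid.

| Polyhedron | Radii | Base edge divided by lateral edge |
|---|---|---|
| Tetrahedron | top $1+3\eta$, others $1-\eta$ | $(1-\eta)/(1+\eta)$ |
| Octahedron | top $1+\eta$, bottom $1-\eta$, others $1$ | $2/(2+\eta)$ |
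| Octahedron | top and bottom $1+2\eta$, others $1-\eta$ | $(2-2\eta)/(2+\eta)$ |

The solid angle at the apex has positive derivative with respect to this ratio. Its derivative in $\eta$ is therefore negative, while that of the top radius is positive. This proves the claim.

Finally, write $a_v-1=(a_v-\bar a)+(\bar a-1)$, where both terms are at most $\epsilon$ in absolute value. Apply (14) to the first and (13) to the second. The left side of (12) is at most $-cD_P+K\epsilon(G_P+D_P)$, and the last term is absorbed for small $\epsilon$. ∎

*Proof of Theorem 2.1 for $n=3$.* Call a center *interior* if it is good and its fourteen polyhedra are complete. Every other center is within distance 3 of a bad one, so there are at most $KN_{\rm bad}$ other centers.

Sum (12) over $P$ and group the terms by vertex. An interior center contributes zero, because the actual and the regular solid angles both add up to $4\pi$. Any other center contributes $O(\epsilon)$. Hence

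$$\sum_PD_P\le K\epsilon\Big(N_{\rm bad}+\sum_PG_P\Big). \tag{15}$$

Next sum (11). The regular tetrahedron and octahedron have volumes $2\sqrt2/3$ and $8\sqrt2/3$. At an interior center, the coefficient of $a_v^3-1$ is therefore

$$\frac84\cdot\frac{2\sqrt2}3+\frac66\cdot\frac{8\sqrt2}3=v_0.$$

The other centers cause an error of at most $K\epsilon N_{\rm bad}$. Proposition 2.6 and (15) now give

$$W-v_0\sum_ia_i^3\ge(c-K\epsilon)\Big(N_{\rm bad}+\sum_PG_P\Big).$$

This proves (2) for small $\epsilon$. In the case of equality there are no bad centers, so the complete polyhedra tile space. All $G_P$ vanish, and by (15) so do all $D_P$. Hence the radii are equal. ∎

## 3 Nearest neighbor distributions

Let $n$ now be arbitrary. Let $C\subset\mathbb R^n$ be compact, with $\lambda(C)>0$ and $\lambda(\partial C)=0$, and let $C_t$ be its open $t$-neighborhood. The inputs $X_1,\dots,X_M\in C$ are arbitrary and may coincide. For fixed $k$ and $\alpha\ne0$, define

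$$m_\alpha=\Big(\frac1M\sum_{i=1}^Md_{i,k}^\alpha\Big)^{1/\alpha},\qquad b_n=\frac{2^n\Delta_n}{V_n},\qquad \ell=\Big(\frac{k\,b_n\lambda(C)}M\Big)^{1/n}.$$

We set $m_\alpha=0$ if $\alpha<0$ and some $d_{i,k}$ vanishes. For $n=3,8,24$, the number $b_n^{1/n}$ equals $2^{1/6}$, $\sqrt2$ and $2$. Terms $o(1)$ refer to $M\to\infty$ and are uniform in the inputs.

### 3.1 A lower bound

**Proposition 3.1.** *There are inputs with $d_{i,k}\ge(1-o(1))\ell$ for all $i$. For $n=3,8,24$, they can be chosen with all $d_{i,k}$ equal.*

*Proof.* Rescaling nearly optimal periodic packings gives $\lceil M/k\rceil$ sites in $C$ at mutual distances at least $(1-o(1))\ell$. Put $k$ inputs at each site, with possibly fewer at the last. For $n=3,8,24$, use $\Lambda$. At the cost of $o(M)$ sites, which the scale can absorb, we can arrange that each occupied site has another at the minimal distance. ∎

### 3.2 Upper bounds

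We first transfer Theorem 2.1 to finite samples. The proof combines a greedy coloring, as in [19], with the insertion argument of [2].

**Proposition 3.2.** *Let $q=1$, or let $n\in\{3,8,24\}$ and $q=q_n$. For all inputs and all $t>0$,*

$$\sum_{i:\ d_{i,k}\ge t}\min(d_{i,k},qt)^n\le k\,b_n\lambda(C_{qt}). \tag{16}$$

*Proof.* Order the indices by increasing $d_{i,k}$. At most $k-1$ earlier inputs lie in $B(X_i,d_{i,k})$, so we can give $i$ one of $k$ colors that none of them has. Distinct indices of the same color then satisfy

$$\|X_i-X_j\|\ge\max(d_{i,k},d_{j,k}). \tag{17}$$

Consider the indices of one color with $d_{i,k}\ge t$. The balls $B(X_i,r_i)$ with $r_i=\min(d_{i,k},qt)/2$ are disjoint. Let $U=\bigcup_iB(X_i,r_i+t/2)$, and choose $L$ so that the translates of $U$ by $L\mathbb Z^n$ are disjoint.

Take a packing of balls of radius $t/2$, with period lattice $mL\mathbb Z^n$ and density $\Delta'$, and translate it uniformly at random. Delete the balls with centers in $U+L\mathbb Z^n$, and insert the balls $B(X_i,r_i)+L\mathbb Z^n$. The result is a packing with radii in $[t/2,qt/2]$. Its density is at most $\Delta_n$, by Theorem 2.1 or by definition. Taking expectations,

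$$\Delta'\big(1-L^{-n}\lambda(U)\big)+L^{-n}V_n\sum_ir_i^n\le\Delta_n.$$

As the integer $m$ grows, we may let $\Delta'\to\Delta_n$. This gives

$$\sum_i(2r_i)^n\le b_n\lambda(U). \tag{18}$$

Since $U\subset C_{qt}$, summing over the colors proves (16). ∎

**Proposition 3.3.** *Let $n\in\{3,8,24\}$. There is $s_n>0$ such that $m_\alpha\le(1+o(1))\ell$ in each of the following cases:*

*(a) $\alpha\le n$ and $\max_id_{i,k}\le q_n\min_id_{i,k}$;*

*(b) $\alpha\le-s_n$, with no restriction on the inputs.*

*In both cases the constant is optimal.*

*Proof.* For (a), we may assume that $t=\min_id_{i,k}>0$. Then (16) reads $Mm_n^n\le kb_n\lambda(C_{q_nt})$. Since $t\le\operatorname{diam}C$, this forces $t=O(M^{-1/n})$, and so $\lambda(C_{q_nt})\to\lambda(C)$. Finally, $m_\alpha\le m_n$.

For (b), put $\theta=\sqrt{q_n}$ and $\phi(u)=\min(u,\theta)^n\,\mathbf 1\{u\ge1/\theta\}$. Fix $\eta>0$ and let $\ell'=(1+\eta)\ell$. For large $M$, (16) with $t=\ell'/\theta$ shows that the average of $\phi(d_{i,k}/\ell')$ is at most one. For all sufficiently large $s$,

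$$\phi(u)\ge1+\frac ns(1-u^{-s})\qquad(u>0).$$

Indeed, on $[1/\theta,\theta]$ the number $1+n\log u$ lies between the two sides. Outside this interval it suffices that $\theta^n\ge1+n/s$ and $\theta^s\ge1+s/n$. Averaging gives $m_{-s}\le\ell'$, and $\eta$ was arbitrary.

Optimality follows from Proposition 3.1. ∎

When $C$ is a ball, case (a) asymptotically replaces the constant 4 in (1) by $2\Delta_n^{1/n}$, which is about $1.809$, $1.685$ and $1.541$ in the three dimensions. Case (b) with $k=1$ evaluates the first neighbor Riesz energy constant of [13] for all large exponents.

For unrestricted positive moments we have the following bounds.

**Proposition 3.4.** *In every dimension and for all inputs,*

$$m_\alpha^\alpha\le\Big(\frac n{n-\alpha}+o(1)\Big)\ell^\alpha\qquad(0<\alpha<n), \tag{19}$$

$$\sum_{i=1}^M\min(d_{i,k},t_0)^n\le e(n\log n+1)\,k\,b_n\lambda(C_{t_0})\qquad(t_0>0). \tag{20}$$

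*Proof.* Fix $\eta>0$. By (16) with $q=1$, for $t\le\eta$ at most $\min(M,kb_n\lambda(C_\eta)t^{-n})$ indices have $d_{i,k}\ge t$. The range $\eta<t\le\operatorname{diam}C$ contributes $O(1/M)$ to the moment. Integrating against $\alpha t^{\alpha-1}dt$ and letting $\eta\to0$ proves (19).

For (20), consider one color class in (17), and put $r_i=\min(d_{i,k},t_0)$. Define

$$I_t=\{i:r_i\ge t\},\qquad U_t=\bigcup_{i\in I_t}B\Big(X_i,\frac{nt}{n+1}\Big).$$

By (18) with $q=1$,

$$|I_t|\,t^n\le b_n\lambda\Big(\bigcup_{i\in I_t}B(X_i,t)\Big)\le e\,b_n\lambda(U_t).$$

The second inequality follows by contracting each truncated Voronoi cell towards its center by the factor $n/(n+1)$. Therefore

$$\sum_ir_i^n=n\int_0^\infty|I_t|t^{n-1}dt\le enb_n\int_{C_{t_0}}\mu(y)\,dy,\qquad \mu(y)=\int_0^\infty\mathbf 1\{y\in U_t\}\frac{dt}t.$$

Let $X_j$ be a nearest point of the class to $y$, at distance $\rho>0$. If $y\in U_t$, then $t>(n+1)\rho/n$. The values $t\le(n+1)\rho$ thus contribute at most $\log n$ to $\mu(y)$. For larger $t$, an index $i\in I_t$ whose ball contains $y$ satisfies $\|X_i-X_j\|<t$, so $i=j$ by (17). Hence

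$$\mu(y)\le\log n+\sum_j\log_+\frac{r_j}{(n+1)\|y-X_j\|}.$$

The integral of the $j$-th term is $1/n$ times the volume of $B(X_j,r_j/(n+1))$. These balls are disjoint and lie in $C_{t_0}$. Integrating and summing over the colors gives (20). ∎

The proof of (20) uses only the separation (17). It therefore also shows that the largest density of a Minkowski arrangement of balls with bounded radii lies between $2^n\Delta_n$ and $e(n\log n+1)\,2^n\Delta_n$.

We have not been able to remove the factor in (19).

**Conjecture 3.5.** *For $n\in\{3,8,24\}$ and $0<\alpha<n$, all inputs satisfy $m_\alpha\le(1+o(1))\ell$.*

A proof would have to use (17) and not only disjointness, since very small balls can fill the holes of a packing.

## 4 Noise variance estimation

Let $Y_i=f(X_i)+r_i$, where the inputs are fixed and the $r_i$ now denote i.i.d. noise with zero mean and finite variance. Let $N[i,1]$ be the nearest neighbor of $i$, with ties resolved in favor of the smallest index. The Delta test and its bias are

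$$\gamma_1=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N[i,1]})^2,\qquad E[\gamma_1]-\mathrm{Var}[r]=\frac1{2M}\sum_{i=1}^M\big(f(X_i)-f(X_{N[i,1]})\big)^2.$$

**Proposition 4.1.** *Let $n\ge3$ and $k=1$. The supremum $\beta_M$ of the bias over all inputs in $C$ and all 1-Lipschitz $f$ satisfies*

$$(1-o(1))\frac{\ell^2}2\le\beta_M\le\Big(\frac n{n-2}+o(1)\Big)\frac{\ell^2}2.$$

*For $n=3,8,24$, the supremum over inputs with $\max_id_{i,1}\le q_n\min_id_{i,1}$ is $(1+o(1))\ell^2/2$.*

*Proof.* The bias is at most $m_2^2/2$, so the upper bounds follow from (19) and Proposition 3.3.

For the lower bounds, take the inputs of Proposition 3.1, with minimal distance $t\ge(1-o(1))\ell$. The map $i\mapsto N[i,1]$ has no cycle of length greater than two. On such a cycle all steps would have equal length, and the successor of each index would be smaller than its predecessor, which is impossible. The undirected nearest neighbor graph is thus a forest.

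Color this forest properly with the values $0$ and $t$. This defines a 1-Lipschitz function on the inputs, which extends to $\mathbb R^n$. Its bias is $t^2/2$. ∎

## 5 Conclusion

In dimensions 3, 8 and 24, the optimal sphere packing density does not increase when the radii are allowed to vary slightly. This makes the packing argument for nearest neighbor moments exact for evenly spaced inputs and for negative moments of large order. In general dimension, the sphere packing density determines the worst-case bias of the Delta test up to the factor $n/(n-2)$. Explicit values of $q_n$ and Conjecture 3.5 remain open.

## References

[1] I. Bárány, Z. Füredi, and J. Pach. Discrete convex functions and proof of the six circle conjecture of Fejes Tóth. *Canad. J. Math.*, 36:569–576, 1984.

[2] U. Betke, M. Henk, and J. M. Wills. Finite and infinite packings. *J. Reine Angew. Math.*, 453, 1994.

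[3] G. Blind. Über Unterdeckungen der Ebene durch Kreise. *J. Reine Angew. Math.*, 236:145–173, 1969.

[4] K. J. Böröczky, D. Radchenko, and J. P. G. Ramos. A quantitative stability result for the sphere packing problem in dimensions 8 and 24. *J. Reine Angew. Math.*, 808, 2024.

[5] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.*, 157:689–714, 2003.

[6] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska. The sphere packing problem in dimension 24. *Ann. of Math.*, 185:1017–1033, 2017.

[7] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups.* Springer, third edition, 1999.

[8] D. Cooper and I. Rivin. Combinatorial scalar curvature and rigidity of ball packings. *Math. Res. Lett.*, 3:51–60, 1996.

[9] L. Fejes Tóth. Minkowskian distribution of discs. *Proc. Amer. Math. Soc.*, 16:999–1004, 1965.

[10] T. C. Hales. A proof of the Kepler conjecture. *Ann. of Math.*, 162:1065–1185, 2005.

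[11] T. C. Hales. *Dense Sphere Packings: A Blueprint for Formal Proofs.* Cambridge University Press, 2012.

[12] T. C. Hales and S. P. Ferguson. The Kepler conjecture (special issue). *Discrete Comput. Geom.*, 36(1), 2006.

[13] D. P. Hardin, E. B. Saff, and O. Vlasiuk. Asymptotics of $k$-nearest neighbor Riesz energies. *Constr. Approx.*, 59, 2024.

[14] A. B. Hopkins, F. H. Stillinger, and S. Torquato. Densest binary sphere packings. *Phys. Rev. E*, 85:021130, 2012.

[15] M. Kadlicskó and Z. Lángi. On generalized Minkowski arrangements. arXiv:2102.03541, 2021.

[16] D. de Laat, F. M. de Oliveira Filho, and F. Vallentin. Upper bounds for packings of spheres of several radii. *Forum Math. Sigma*, 2:e23, 2014.

[17] E. Liitiäinen, F. Corona, and A. Lendasse. Nearest neighbor distributions and noise variance estimation. In *Proceedings of ESANN*, Bruges, 2007.

[18] E. Liitiäinen, A. Lendasse, and F. Corona. Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A*, 464, 2008.

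[19] M. Naszódi, J. Pach, and K. Swanepoel. Sphere-of-influence graphs in normed spaces. In *Discrete Geometry and Symmetry*. Springer, 2018.

[20] F. Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.*, 262:209–236, 2006.

[21] M. Viazovska. The sphere packing problem in dimension 8. *Ann. of Math.*, 185:991–1015, 2017.
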